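# Efficiently Learned Predictors for Tree Conditional Random Fields Need Nearly Quadratic Size Unless NP ⊆ BPQP

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree Conditional Random Field (CRF) with $n$ binary outputs, one input bit per output, and polynomially bounded integer log-potentials can be stored in $O(n\log n)$ bits. We prove that, unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time learner for this class, under arbitrary input distributions, can return a predictor of $n^{2-\epsilon}$ bits which gets 51% of the labels right. The predictor may have any efficiently evaluable form, and the learner may use any polynomial number of examples. The bound holds for nearly noiseless models. For these it is optimal in the exponent, since fitting the complete graph takes $O(n^2\log n)$ bits. We also prove unconditionally that statistical query learners making polynomially many queries need sample size $n^{2-\epsilon}$ on chain CRFs, although $O(n\log n)$ examples suffice for exhaustive search.

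## 1. Introduction

Trees are attractive models because they have linearly many parameters and linear-time inference. For a distribution $P(\mathcal Y)$, these benefits survive when the tree is unknown. The algorithm of Chow and Liu (1968) finds an accurate tree in polynomial time from nearly linearly many examples (Bhattacharyya et al., 2021; Daskalakis & Pan, 2021).

Bradley and Guestrin (2010) sought the same benefits for conditional distributions $P(\mathcal Y|\mathcal X)$ whose factors use only local inputs. They showed that spanning tree algorithms with local linear entropy scores can fail. That result leaves many routes open. A learner could use better scores, return a graph of larger treewidth, or give up graphical models and return a small circuit.

We show that in the worst case all of these routes fail. Unless NP has randomized quasi-polynomial-time algorithms, efficient learners for tree CRFs must return predictors of $n^{2-\epsilon}$ bits, whatever the representation (Theorem 2). Under the same assumption, efficient structure learners cannot guarantee fewer than $n^{2-\epsilon}$ edges or treewidth below $n^{1-\epsilon}$ (Corollary 3). For statistical query learners, we prove a matching gap in sample size (Theorem 8). Our hard models have strong potentials and dependent inputs. On such models, the promise of a tree gives an efficient learner almost no saving in size over the complete graph.

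## 2. Learning Tree CRFs

Let $x,y\in\{0,1\}^n$. A *CRF with local inputs* on a graph $G$ has the form

$$P(y|x)\propto\exp\sum_{(i,j)\in G}\theta_{ij}(y_i,y_j,x_i,x_j).$$

We call the exponent the *score* of $y$. A *comb* is a tree CRF with score $\sum_{(i,j)\in G}J_{ij}y_iy_j+\sum_i h_i(x_i)y_i$, so that each input touches only its own output.

**Definition:** The class $\mathcal C_n$ consists of the distributions $P(\mathcal X)P(\mathcal Y|\mathcal X)$ such that:

- $P(\mathcal Y|\mathcal X)$ is a tree CRF with local inputs, whose values $\theta_{ij}(\cdot)$ are integers of magnitude at most $n^{30}$;
- for each $x$ in the support of $P(\mathcal X)$, some labeling has conditional probability at least $1-2^{-n}$.

Lower bounds for $\mathcal C_n$ apply to every larger class. To construct members, it suffices to give an integer score with a unique maximizer for each $x$ in the support. Multiplying that score by $2n$ gives the second property, since $2^ne^{-2n}\le2^{-n}$.

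**Definition:** An *efficient learner* is a pair of randomized polynomial-time algorithms. The first maps i.i.d. examples to a bit string, called the *predictor*. The second maps the predictor and an input $x$ to a labeling. The predictor's *size* is its length. Its *accuracy* is the expected fraction of labels it gets right on a new example.

Random guessing has accuracy $1/2$. We write BPQP for bounded-error randomized time $2^{\mathrm{polylog}}$. All asymptotic statements are for sufficiently large inputs.

### 2.1. Related Work

Schmidt et al. (2008) learn sparse CRFs, and Shahaf et al. (2009) learn CRFs of low treewidth. Sutton and McCallum (2012) single out the missing conditional analogue of Chow-Liu as a difficulty specific to CRFs. Meshi et al. (2013) prove that it is NP-hard to decide whether a tree predictor separates a training set. Their result concerns predictors which are exactly trees, with a label set that grows with $n$.

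Foster et al. (2015) prove hardness for sparse regression when the learner may exceed the true sparsity by a factor $2^{\log^{1-\delta}n}$. Hirahara (2022) proves that learning short programs by programs is NP-hard, with a gap $n^{o(1)}$. We borrow his idea of masking secret shares with private keys. Here the unmasking must be done by a linear threshold function, and the keys must be short enough to preserve the exponent.

Section 4 builds on recent work on the shortest vector problem (arXiv:2612.12869). That work obtains a nearly linear gap in support size by repeatedly replacing tables of labels with overlapping tables of shorter labels, defined through powers of linear factors. We claim no novelty for that idea or for an exact support gap. We need a version over the reals which tolerates errors, and we prove it in full. The proof also uses the expanders of Kalev and Ta-Shma (2022) and the link between expansion and $\ell_1$ norms from Berinde et al. (2008).

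Theorem 8 is related to the quadratic gaps for sparse Gaussian regression found by Buhai et al. (2024) and Kelner et al. (2024). Our construction realizes a similar cancellation with only $n$ input bits.

## 3. The Cost of Efficient Learning

### 3.1. Two Baselines

Exhaustive search is compact but slow. Fitting the complete graph with a linear programming relaxation is fast but not compact. The second method is standard (cf. Kulesza & Pereira, 2007; Meshi et al., 2013).

**Proposition 1** *Accuracy $0.99$ can be achieved on $\mathcal C_n$, with probability $0.99$:*

- *(a) by exhaustive search, with $O(n\log n)$ examples and predictor size $O(n\log n)$;*
- *(b) by an efficient learner, with $O(n^2\log n)$ examples and predictor size $O(n^2\log n)$.*

**Proof:** With high probability, every training labeling maximizes the true score. By Occam's razor (Blumer et al., 1987), it suffices to fit the sample with a predictor of the stated size. For (a), the true parameters $\theta^*$ are such a predictor.

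For (b), let $\mathcal L$ be the polytope of locally consistent unary and pairwise marginals on the complete graph. Extend the score $\mathrm{sc}_\theta(x,\cdot)$ linearly to $\mathcal L$, and write $\mu_i$ for the marginal probability that $y_i=1$. Find $\theta$, with entries at most $n^{34}$ in magnitude, such that every example $(x,y)$ satisfies

$$\mathrm{sc}_\theta(x,y)-\mathrm{sc}_\theta(x,\mu)\ge n^3\sum_i|\mu_i-y_i|\quad\text{for all }\mu\in\mathcal L.$$

By duality, this is a linear program of polynomial size. It is satisfied by $n^4\theta^*$: on the true tree, $\mu$ is a mixture of labelings, and each labeling other than $y$ loses at least 1 under $\theta^*$.

Rounding $\theta$ to integers changes the left side by at most $n^2$. Any maximizer $\mu\in\mathcal L$ of the rounded score thus has $\sum_i|\mu_i-y_i|\le1/n$. Rounding $\mu$ returns $y$. ■

### 3.2. Main Result

The size in part (b) cannot be improved by any polynomial factor.

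**Theorem 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $\epsilon\in(0,1)$. No efficient learner can, for every comb in $\mathcal C_n$, return with probability $2/3$ a predictor of size at most $n^{2-\epsilon}$ and accuracy at least $0.51$.*

The theorem also covers learners which return a sampler for $P(\mathcal Y|\mathcal X)$ with expected total variation error at most $0.4$, since one sample is an accurate prediction. A variant of the proof covers learners which return only a graph.

**Corollary 3** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, and fix $\epsilon\in(0,1)$. No polynomial-time algorithm can, from examples of every comb $P\in\mathcal C_n$, return with probability $2/3$ a graph with at most $n^{2-\epsilon}$ edges on which some CRF $Q$ with local inputs has*

$$\mathrm E_x\,\mathrm{KL}\big(P(\cdot|x)\,\|\,Q(\cdot|x)\big)\le0.01.$$

*In particular, it cannot return such a graph of treewidth at most $n^{1-\epsilon}$.*

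Section 4 turns a formula into a linear system with a gap in sparsity. Section 5 turns the system into a cipher which a few CRF edges can decrypt if the formula is satisfiable. If it is unsatisfiable, decryption requires a great deal of information about the key. We then place nearly $n$ independent keys in one tree.

## 4. A Stable Gap for Sparse Vectors

A vector is *$K$-sparse* if it has at most $K$ nonzero entries. We write $\xi(B)=\sum_{e\in B}\xi_e$.

**Theorem 4** *Fix $\gamma\in(0,1/10)$. In quasi-polynomial time, a 3-CNF formula can be converted to a matrix $A$ with entries in $\{0,\pm1\}$, having $d$ columns and at most $d^2$ rows, a set $B\subseteq[d]$, and an integer $k=d^{o(1)}$. With $K=\lfloor d^{1-5\gamma}\rfloor$, the following hold.*

- *If the formula is satisfiable, some $k$-sparse $w\in\{0,1\}^d$ has $Aw=0$ and $w(B)\ge1$.*
- *Otherwise, every $K$-sparse $\xi\in\mathbb R^d$ has $|\xi(B)|\le d\,\|A\xi\|_1$.*

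Let the formula have variables $0,\dots,s-1$ and at most $8s^3$ clauses, each on three distinct variables. Choose a prime $p\in[s^{6/\gamma},2s^{6/\gamma}]$, and set

$$D=\lceil\log^2s\rceil,\qquad M=p^{(1-4\gamma)D},\qquad\eta=1/600.$$

In this section, expectations over field elements are uniform and independent.

### 4.1. Lossless Views

For $N\le s$, let $V_N$ be the $N$-dimensional space of homogeneous polynomials of degree $N-1$ in $Z,W$ over $\mathbb F_p$. For $a\in\mathbb F_p$, put

$$\partial_a=a\,\frac{\partial}{\partial Z}+\frac{\partial}{\partial W}.$$

These operators commute. Write $F\in V_N$ as $\sum_jc_j(Z-aW)^jW^{N-1-j}$. Since $\partial_a(Z-aW)=0$, the *view* $\partial_a^tF$ records exactly $c_0,\dots,c_{N-t-1}$. These are the first $N-t$ Taylor coefficients of $F(Z,1)$ at $a$. Thus $\partial_a^t:V_N\to V_{N-t}$ is onto, and its kernel consists of the multiples of $(Z-aW)^{N-t}$.

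A random view is nearly injective on small sets. This is due to Kalev and Ta-Shma (2022), whose argument we include.

**Lemma 5** *If $t\ge1$, $N-t\ge(1-3\gamma)D$, and $S\subseteq V_N$ has $|S|\le M$, then $\mathrm E_a|\partial_a^tS|\ge(1-\eta)|S|$.*

**Proof:** Assume $S$ is nonempty. Put $m=N-t$, so $|S|\le p^{(1-\gamma)m}$, and identify $F$ with $f=F(Z,1)$. There are at most $p|S|$ points $(a,f(a),\dots,f^{(m-1)}(a))$ with $f\in S$. Some nonzero polynomial $Q$ vanishes on all of them and has individual degrees at most $(p|S|)^{1/(m+1)}\le p^{1-\gamma/2}$.

Write $Q[f]=Q(Z,f,\dots,f^{(m-1)})$. Its degree is at most $s^2p^{1-\gamma/2}\le\eta p$, so $Q[f]=0$ for all $f\in S$. Replace $Q$ by a nonzero polynomial of least total degree with this last property.

Let $f^{(j)}$ be the highest derivative on which $Q$ depends, and let $Q_j\neq0$ be the partial derivative in that argument. By minimality, $Q_j[f]\ne0$ for some $f\in S$. Hence $Q_j[f](a)\neq0$ for all but $\eta p$ values of $a$.

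At such an $a$, no other $f_1\in S$ has the same view as $f$. Otherwise $f_1-f$ vanishes at $a$ to some exact order $l$, with $j<l<p$. Taylor expansion then shows that $Q[f_1]-Q[f]$ vanishes to exact order $l-j$, although it is the zero polynomial. Delete $f$ and induct. ■

A *table* is a real function $\mu$ on a finite set, and $\|\mu\|$ is its $\ell_1$ norm. For a map $\pi$, the table $\pi\mu$ sums $\mu$ over each fiber. This increases neither the norm nor the number of nonzero entries.

Let $\mathrm{loss}(\pi,\mu)$ be the norm removed by keeping only one entry of largest magnitude in each fiber. Let $\|\mu\|_\theta=\sum_x\min(|\mu(x)|,\theta)$ for $\theta\in(0,\infty]$. For $M$-sparse $\mu$, provided all target spaces have dimension at least $(1-3\gamma)D$,

$$\mathrm E\,\mathrm{loss}(\partial_a^t,\mu)\le\eta\|\mu\|,\qquad
\mathrm E\,\mathrm{loss}(\partial_a^t\partial_b^t,\mu)\le2\eta\|\mu\|,\tag{1}$$

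$$\mathrm E\,\|\partial_a^t\mu\|_\theta\ge\tfrac12\|\mu\|_\theta.\tag{2}$$

To see this, apply Lemma 5 to the sets $S_u=\{x:|\mu(x)|>u\}$. Inequality (1) follows from $\mathrm{loss}(\pi,\mu)=\int_0^\infty(|S_u|-|\pi S_u|)\,du$. For (2), the triangle inequality within each fiber gives $\|\pi\mu\|_\theta\ge\|\mu\|_\theta-2\int_0^\theta(|S_u|-|\pi S_u|)\,du$.

### 4.2. Gluing

Sparse tables which nearly agree on overlaps are nearly the views of one sparse table. The error does not depend on the size of their entries.

**Lemma 6** *Let $T_a=\partial_a^t$, with $N-3t\ge(1-3\gamma)D$. Let $(\mu_a)_{a\in\mathbb F_p}$ be $\kappa$-sparse tables on $V_{N-t}$, where $5\kappa\le M$. If $\|T_b\mu_a-T_a\mu_b\|\le\delta$ for all $a,b$, then some $2\kappa$-sparse table $\nu$ on $V_N$ has*

$$R(\nu):=\mathrm E_a\|T_a\nu-\mu_a\|\le10\delta.$$

**Proof:** **(i) Gluing points.** Let $a\ne b$. The operator $\partial_b$ lowers any positive order of divisibility by $Z-aW$ by exactly one. Hence $T_b$ is injective on $\ker T_a$, both in $V_N$ and in $V_{N-t}$. These two kernels have dimension $t$, so $T_b$ maps the first onto the second. It follows that, if $x,x'\in V_{N-t}$ satisfy $T_bx=T_ax'$, then a unique $F\in V_N$ has $T_aF=x$ and $T_bF=x'$.

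**(ii) A rough estimate.** We show that any $M$-sparse family satisfying the consistency hypothesis has a table $\nu$, with support no larger than the largest support in the family, such that

$$R(\nu)\le3\delta+20\eta\,\mathrm E_a\|\mu_a\|.\tag{3}$$

Fix $a\neq b$. For each $x$, choose $x'$ to maximize $|\mu_b(x')|$ subject to $T_ax'=T_bx$, breaking ties in a fixed order. Map $x$ to the point glued from $x$ and $x'$, and let $\nu$ be the image of $\mu_a$. Then

$$T_a\nu=\mu_a,\qquad\|T_b\nu-\mu_b\|\le\delta+2\,\mathrm{loss}(T_a,\mu_b).$$

For any $c$, the table $\sigma=T_c\nu-\mu_c$ therefore satisfies

$$\|T_a\sigma\|+\|T_b\sigma\|\le3\delta+2\,\mathrm{loss}(T_a,\mu_b).$$

Prune $\mu_a$ so that $T_bT_c$ is injective on its support, and prune $\nu$ correspondingly. Prune $\mu_c$ so that $T_aT_b$ is injective on its support. The resulting difference $\sigma'$ satisfies

$$\|\sigma-\sigma'\|\le e:=\mathrm{loss}(T_bT_c,\mu_a)+\mathrm{loss}(T_aT_b,\mu_c).$$

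Each fiber of $T_aT_b$ contains at most two points of the support of $\sigma'$. By (i), either $T_a$ or $T_b$ separates them. Thus $\|\sigma'\|\le\|T_a\sigma'\|+\|T_b\sigma'\|$, and

$$\|\sigma\|\le3\delta+2\,\mathrm{loss}(T_a,\mu_b)+3e.$$

When $a=b$, which has probability $1/p\le\eta$, take $\nu=0$. Averaging over $a,b,c$ and using (1) gives (3) for some $a,b$.

**(iii) Removing the last term.** Let $\nu_0$ minimize $R$ over $2\kappa$-sparse tables, with value $R^*$. The minimum exists because it is the best of finitely many linear programs. The residuals $\mu_a-T_a\nu_0$ are $3\kappa$-sparse and satisfy the same consistency hypothesis. Applying (3) to them and adding back $\nu_0$ gives a $5\kappa$-sparse $\nu$ with $R(\nu)\le3\delta+20\eta R^*$.

Keep the $2\kappa$ largest entries of $\nu$, and let $\rho$ be the norm of the rest. If $\rho>0$, let $\theta$ be the smallest magnitude kept. By (2),

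$$\tfrac12(2\kappa\theta+\rho)\le\mathrm E\|T_a\nu\|_\theta\le\kappa\theta+R(\nu).$$

So $\rho\le2R(\nu)$. Therefore $R^*\le R(\nu)+\rho\le9\delta+R^*/10$. ■

### 4.3. The Linear System

**Proof of Theorem 4:** Set $D_0=s$, $t_i=\min(\lfloor\gamma D_i\rfloor,D_i-D)$, and $D_{i+1}=D_i-t_i$. This reaches $D_L=D$ after $L=O(\log s)$ steps.

Let $\mathcal G_i$ be the family of multisets over $\mathbb F_p$ with size $s-D_i$ and at most $2i$ distinct elements. Write $g+t[a]$ for adding $t$ copies of $a$, and put $\partial^g=\prod_{a\in g}\partial_a$. A *path* $\mathbf a=(a_0,\dots,a_{L-1})\in\mathbb F_p^L$ defines

$$g(\mathbf a)=\sum_it_i[a_i]\in\mathcal G_L,\qquad h(\mathbf a)=\sum_i[a_i].$$

**Clause maps.** The operator $\Theta_j=Z\,\partial/\partial Z-j$ multiplies the monomial $Z^lW^{s-1-l}$ by $l-j$. For a clause $C$ on variables $j_1,j_2,j_3$ and a satisfying pattern $\beta\in\{0,1\}^3$, define

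$$\Psi_{C,\beta}(F)=\Theta_{j_1}\Theta_{j_2}\Theta_{j_3}F+\sum_{l=1}^3\beta_lZ^{j_l}W^{s-1-j_l}.$$

Its image is exactly the set of forms in $V_s$ whose coefficients at $j_1,j_2,j_3$ equal $\beta$.

We have $\partial_a\Theta_j=\Theta_j\partial_a+a\,\partial/\partial Z$. So $\Theta_j$ maps $\ker\partial^g$ into $\ker\partial^{g+h(\mathbf a)}$ whenever every element of $g$ occurs in $\mathbf a$. Applying this three times gives an affine map $\psi_{C,\beta,\mathbf a}:V_D\to V_{D-3L}$ with

$$\psi_{C,\beta,\mathbf a}\big(\partial^{g(\mathbf a)}F\big)=\partial^{g(\mathbf a)+3h(\mathbf a)}\Psi_{C,\beta}(F).$$

**The system.** The vector $\xi$ consists of tables $\mu_g^\alpha$ on $V_D$. Here $g\in\mathcal G_L$, and $\alpha$ is either $0$ or a pair $(C,\beta)$. The entries of $A\xi$ are the entries of the following tables:

$$\partial_b\mu^\alpha_g-\partial_a\mu^\alpha_{g'}\qquad\text{for all }\alpha\text{ and }g\ne g'\text{ with }g+[b]=g'+[a];\tag{4}$$

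$$\partial^{3h(\mathbf a)}\mu^0_{g(\mathbf a)}-\sum_\beta\psi_{C,\beta,\mathbf a}\,\mu^{C,\beta}_{g(\mathbf a)}\qquad\text{for all }C,\mathbf a.\tag{5}$$

Let $B$ contain all coordinates of the tables $\mu^0_{g(\mathbf a)}$, and let $k$ be the total number of tables. Then $k=\exp O(\log^2s)$ and $d=kp^D=\exp\Theta(\log^3s)$. There are $d^{1+o(1)}$ rows. Also $8\cdot2^LK\le M$, which covers every sparsity used below.

**Satisfiable formulas.** Let $F^0$ have a satisfying assignment as its coefficients. For each $C$, take the pattern $\beta$ of this assignment, and choose $F^{C,\beta}$ with $\Psi_{C,\beta}(F^{C,\beta})=F^0$. For these indices $\alpha$, including $0$, let $\mu_g^\alpha$ be the unit mass at $\partial^gF^\alpha$. Set the other tables to zero. This gives $w$.

**Unsatisfiable formulas.** Let $\xi$ be $K$-sparse, and put $\delta=\|A\xi\|_1$. Fix $\alpha$ and omit it from the notation. By downward induction on $i$, we construct $2^{L-i}K$-sparse tables $\mu_g$ on $V_{D_i}$, for $g\in\mathcal G_i$, whose differences (4) have norm at most $\delta_i=(42s)^{L-i}\delta$.

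Take $g\in\mathcal G_i$, $t=t_i$, and $a\ne b$. The multisets $g+(t-j)[a]+j[b]$, for $0\le j\le t$, lie in $\mathcal G_{i+1}$. Apply $\partial_a^j\partial_b^{t-j-1}$ to the difference (4) between the $j$th and the next, and sum over $j<t$. This gives

$$\|\partial_b^t\mu_{g+t[a]}-\partial_a^t\mu_{g+t[b]}\|\le s\delta_{i+1}.$$

Lemma 6 now supplies $\mu_g$ with

$$\mathrm E_c\|\partial_c^t\mu_g-\mu_{g+t[c]}\|\le10s\delta_{i+1}.\tag{6}$$

Suppose $g,g'\in\mathcal G_i$ are distinct and $g+[b]=g'+[a]$. Then $g+t[c]$ and $g'+t[c]$ are related in the same way. Hence

$$\mathrm E_c\|\partial_c^t(\partial_b\mu_g-\partial_a\mu_{g'})\|\le21s\delta_{i+1}.$$

Inequality (2) with $\theta=\infty$ completes the induction.

Let $\nu^\alpha$ be the table obtained on $V_s$. Summing (6) along a random path gives

$$\mathrm E_{\mathbf a}\|\partial^{g(\mathbf a)}\nu^\alpha-\mu^\alpha_{g(\mathbf a)}\|\le\delta_0.\tag{7}$$

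Put $\sigma_C=\nu^0-\sum_\beta\Psi_{C,\beta}\nu^{C,\beta}$. By (5) and (7), $\mathrm E\|\partial^{g(\mathbf a)+3h(\mathbf a)}\sigma_C\|\le9\delta_0$. Applying (2) to each of the $L$ factors $\partial_{a_i}^{t_i+3}$ gives $\|\sigma_C\|\le9\cdot2^L\delta_0$.

Since the formula is unsatisfiable, each $F\in V_s$ has a clause $C$ such that $F$ lies in the image of no $\Psi_{C,\beta}$. For that clause, $\nu^0(F)=\sigma_C(F)$. Thus $\|\nu^0\|\le72s^32^L\delta_0$. By (7),

$$|\xi(B)|\le p^L(\|\nu^0\|+\delta_0)\le e^{O(\log^2s)}\delta\le d\delta.\qquad■$$

## 5. From Sparse Vectors to Tree CRFs

### 5.1. A Cipher with a Linear Decoder

Theorem 4 concerns only linear combinations. To rule out arbitrary short predictors, we mask each coordinate with part of a key.

Let $\Phi_F$ be the Fejér density on $[-\frac12,\frac12)$. Its Fourier coefficients are $\max(0,1-|j|/F)$. Since $\Phi_F(x)\le1/(4Fx^2)$, a sample exceeds $t$ in magnitude with probability at most $1/(2Ft)$.

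Take $A,B,k,K$ from Theorem 4, and set $\lambda=\lceil27\log_2d\rceil$ and $\Delta=d^{-18}$. A *key* is $r=(r_e)_{e\in[d]}$ with $r_e\in\{0,1\}^\lambda$. To encrypt a sign $\omega$, draw independently:

- a vector $v$, indexed by the rows of $A$, with entries from $\Phi_{d^6}$;
- vectors $z_e\in\mathbb R^\lambda$, with entries from $\Phi_{d^6}$;
- numbers $\zeta_e$ from $\Phi_{d^{21}}$, each replaced by zero if $|\zeta_e|>\Delta/(4d)$.

Then set

$$u_e=(A^{\mathsf T}v)_e+\Delta\omega\,\mathbf 1[e\in B]+\langle r_e,z_e\rangle+\zeta_e.$$

The *ciphertext* lists the entries of $u$ and $z$, rounded to a grid of spacing $\Delta/(4d(\lambda+1))$. Each is written as a binary integer after a fixed offset. It has $d'=O(d\log^2d)$ bits and can be sampled, to exponentially small total variation error, in time polynomial in $d$.

If the formula is satisfiable, then

$$\sum_ew_e\big(u_e-\langle r_e,z_e\rangle\big)=\Delta\omega\,w(B)+\sum_ew_e\zeta_e.$$

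The last sum and the rounding each contribute at most $\Delta/4$. So an integer affine function of at most $k'=O(k\log^2d)$ ciphertext bits is always nonzero and has sign $\omega$. We call it the *decoder*. Its coefficients have magnitude at most $d^{21+o(1)}$.

**Lemma 7** *Suppose the formula is unsatisfiable. There is an absolute constant $c_0$ such that, for every randomized test, the fraction of keys on which it guesses a uniform $\omega$ from the ciphertext with probability above $1/2+c_0/d$ is less than $2^{-K}$.*

**Proof:** Let $r$ have density $\varphi\le2^K$ with respect to the uniform distribution. We show that the ciphertext distributions for $\omega=\pm1$ are within total variation $O(1/d)$. Taking $r$ uniform on the exceptional keys then proves the lemma.

With probability $1-O(1/d)$, no $\zeta_e$ is replaced and all entries of $v,z$ are at most $d^{-3}$ in magnitude. Then every $|u_e|<1/2$, so the ciphertext is a fixed function of $z$ and $u\bmod1$. We may therefore omit the replacement and study $u$ on the torus $(\mathbb R/\mathbb Z)^d$.

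Let $f_z$ be the density of $u$ given $z$, averaged over $r$, with the term in $\omega$ removed. We must show that $f_z$ changes little under translation by $2\Delta\mathbf 1_B$.

Split the density of $\zeta_e$ as $\mathrm{lo}+\mathrm{hi}$, where $\mathrm{lo}=\Phi_{d^{21}}*\Phi_{d^{12}}$. Then $\mathrm{lo}$ is a probability density with frequencies below $d^{12}$. The function $\mathrm{hi}$ has frequencies below $d^{21}$, and $|\widehat{\mathrm{hi}}(j)|\le\min(1,|j|/d^{12})$. Expanding the product over $e$ gives $f_z=\sum_{J\subseteq[d]}f_{z,J}$, where $f_{z,J}$ uses $\mathrm{hi}$ exactly on $J$.

**Large sets contribute little.** Convolution with a probability distribution does not increase the $L^1$ norm. Therefore, with expectations over uniform keys,

$$\|f_{z,J}\|_1\le\mathrm E_{r_{[d]\setminus J}}\Big\|\mathrm E_{r_J}\,\varphi(r)\prod_{e\in J}\mathrm{hi}\big(u_e-\langle r_e,z_e\rangle\big)\Big\|_{L^2(u_J)}.$$

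Square the inner norm, expand it by Parseval's identity using two copies $r_J,r'_J$, and average over $z$. The factor $\mathrm E\exp(2\pi\mathrm ij\langle r_e-r'_e,z_e\rangle)$ vanishes unless $r_e=r_e'$ or $|j|<d^6$. So the expected square is at most

$$4^K\Big(\sum_j|\widehat{\mathrm{hi}}(j)|^2\big(2^{-\lambda}+\mathbf 1[|j|<d^6]\big)\Big)^{|J|}\le4^K(4d^{-6})^{|J|}.$$

Put $\tilde f_z=\sum_{|J|\le K}f_{z,J}$. Then

$$\mathrm E_z\|f_z-\tilde f_z\|_1\le2^K\sum_{j>K}d^j(2d^{-3})^j=O(d^{-2}).\tag{8}$$

**Small sets vary slowly.** Let $\xi\in\mathbb Z^d$ be a frequency of $f_{z,J}$, with $|J|\le K$. The factors $\mathrm{lo}$ force $|\xi_e|<d^{12}$ outside $J$. The summand $A^{\mathsf T}v$ forces $\|A\xi\|_\infty<d^6$. Hence the restriction $\xi_J$ has $\|A\xi_J\|_1\le2d^{15}$, and Theorem 4 gives $|\xi(B)|\le3d^{16}$.

It follows that $t\mapsto\tilde f_z(u+t\mathbf 1_B)$ is a trigonometric polynomial of degree at most $3d^{16}$. Bernstein's inequality states that $\|g'\|_1\le2\pi F\|g\|_1$ for a 1-periodic trigonometric polynomial $g$ of degree $F$ (Zygmund, 1959). Applying it and integrating over $u$ gives

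$$\|\tilde f_z(\cdot+2\Delta\mathbf 1_B)-\tilde f_z\|_1\le12\pi d^{-2}\|\tilde f_z\|_1.$$

Together with (8), this proves the claim. ■

### 5.2. Many Keys in One Tree

**Proof of Theorem 2:** Apply Theorem 4 with $\gamma=\epsilon/20$. We use four layers of vertices:

1. *leaves*, arranged in $\lceil2\log_2d'\rceil$ banks of $d'$ positions;
2. $H=\lfloor d'/(2k')\rfloor$ *hubs*;
3. one *root*;
4. *copies* of the root.

If the first three layers have $n_0$ vertices, take $n=n_0\lceil\log n_0\rceil$ in total. The copies then form a $1-o(1)$ fraction of the vertices. Also $n=d^{1+o(1)}$ and $HK=n^{2-\epsilon/4-o(1)}$.

Give each hub an independent uniform key and, for each bank, an independent uniform cyclic shift. These choices stay fixed.

To generate an example, choose a uniform *active* hub and a uniform sign $\omega$. Encrypt $\omega$ with that hub's key, and write the ciphertext into the inputs of every bank using that hub's shifts. The active hub has input 1, and all remaining inputs are 0. Each leaf's label equals its input, and inactive hubs have label 0. The active hub, the root, and the copies have label $(1+\omega)/2$. Generating examples does not require a satisfying assignment.

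**Satisfiable formulas.** Each hub's decoder needs at most $k'$ bits. In a given bank, a needed bit shares its leaf with a bit needed by another hub with probability at most $Hk'/d'\le1/2$. The banks are independent. So with probability $1-o(1)$, every needed bit of every hub has an unshared leaf.

Join one such leaf for each needed bit to its hub. Join the hubs and copies to the root, and attach the unused leaves with zero coupling. The result is a tree.

Give each vertex $i$ a score term $y_i\ell_i$, where:

- for a leaf, $\ell_i=2x_i-1$;
- for a hub, $\ell_i$ is its decoder applied to the labels of its leaves, minus $U(1-x_i)$, where the integer $U$ exceeds the decoder's largest magnitude;
- for the root, $\ell_i=2\sum_{\text{hubs }j}y_j-1$;
- for a copy, $\ell_i=2y_{\mathrm{root}}-1$.

When earlier layers have their intended labels, $\ell_i$ is a nonzero integer whose sign favors the intended $y_i$. Multiply each layer by an integer exceeding the total range of all later layers. The intended labeling is then the unique maximizer, as one sees from the first layer in which another labeling differs.

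After a final multiplication by $2n$, the coefficients can be taken to be at most $n^{25+o(1)}$. Thus each example is exponentially close in total variation to an example from a comb in $\mathcal C_n$. A learner violating the theorem returns a short predictor of accuracy $0.51-o(1)$ with probability $2/3-o(1)$.

**Unsatisfiable formulas.** Fix the shifts and a predictor string. For each hub, this defines a test: place a ciphertext as that hub would, run the predictor, and read its label for a random copy. Call the hub *exceptional* if this test succeeds with probability above $1/2+c_0/d$ on its key.

By Lemma 7, these events are independent and each has probability below $2^{-K}$. So at least $H/200$ hubs are exceptional with probability at most $2^{H-HK/200}$.

There are at most $2^{n^{2-\epsilon}+1}$ short strings. By a union bound, with probability $1-o(1)$ over the keys, every one of them has accuracy at most $1/2+1/400+o(1)$.

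To decide the formula, run the learner, check the predictor's size, and estimate its accuracy on fresh examples. This takes time polynomial in $d$, and repetition reduces the error. Hence $\mathrm{NP}\subseteq\mathrm{BPQP}$. ■

### 5.3. Learning Only the Graph

**Proof of Corollary 3:** Use the same examples without the root and copies. In the satisfiable case, complete the forest to a tree with zero couplings.

Given the returned graph, fit for each hub an affine function of the inputs at its neighboring leaves. Choose these functions by linear programming, minimizing the average hinge loss for predicting $\omega$ at the active hub on $n^3$ fresh examples.

Suppose the formula is satisfiable and the graph supports $Q$. The conditional entropy of $P$ is $o(1)$, so $Q$ has expected log loss at most $0.01+o(1)$ on the intended labelings. The same bound holds for its prediction of the active hub given all other labels. The log-odds of that prediction is an affine function of the allowed form, because the other labels are constants or equal their inputs.

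By convexity,

$$\max\big(0,1-t/(2\ln2)\big)\le\log_2(1+e^{-t}).$$

So some allowed functions have expected hinge loss at most $0.015$. By Markov's inequality, the fitted functions have training error at most $0.3$ with probability at least $0.95$. Their VC dimension is $O(n^2)$, so their true error is then at most $0.3+o(1)$, except with probability $o(1)$.

Suppose the formula is unsatisfiable. In any graph with at most $n^{2-\epsilon}$ edges, all but $o(H)$ hubs have degree at most $K/\lambda$. The success probability of such a hub's fitted test depends on at most $K$ key bits. It is therefore the same on at least a $2^{-K}$ fraction of keys. Lemma 7 bounds it by $1/2+o(1)$.

Estimating the error separates the two cases. Finally, a graph of treewidth $t$ has at most $tn$ edges. ■

## 6. Sample Complexity

Count-based edge scores and batch gradient methods access the data through averages. The statistical query model of Feldman et al. (2017) describes this kind of access.

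**Definition:** A *query at sample size $m$* is a function $g(x,y)\in[0,1]$. If its mean is $\bar g$, the answer may be any number within $\max\big(1/m,\sqrt{\bar g(1-\bar g)/m}\big)$ of $\bar g$.

The next result needs no complexity assumption and places no limit on predictor size.

**Theorem 8** *Fix $\epsilon\in(0,1)$, and let $n\equiv4\pmod 8$. Consider any learner making at most $2^{n^{\epsilon/6}}$ adaptive queries at sample size at most $n^{2-\epsilon}$. For some chain CRF in $\mathcal C_n$ and some valid answers, it reaches accuracy $0.51$ with probability $o(1)$.*

**Proof:** Use signs for inputs and labels. Put $q=n/2$, and call the inputs $x_1,\dots,x_q,x'_1,\dots,x'_q$. For a permutation $\pi$, let $a_i=x_ix'_{\pi(i)}$. Under $P_\pi$, all labels equal a uniform sign $\omega$, and the inputs are uniform subject to $\sum_ia_i=2\omega$.

On the chain $1,\pi(1)',2,\pi(2)',\dots$, this labeling uniquely maximizes

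$$2n\sum_{\text{edges }(i,j)}y_iy_j+\sum_{i\le q}y_ia_i.$$

So $P_\pi$ is within $2^{-n}$ of a member of $\mathcal C_n$. This difference is far below the query tolerance, and we absorb it by treating $P_\pi$ at sample size $m=4n^{2-\epsilon}$.

Since $q\equiv2\pmod4$, the product of all inputs is 1 under every $P_\pi$. Let $P_0$ draw the inputs uniformly subject to this condition, and set all labels to an independent uniform sign. Let $L_\pi=P_\pi/P_0$, and put $\chi(\pi,\pi')=\mathrm E_0[(L_\pi-1)(L_{\pi'}-1)]$.

**Correlations.** Let $f(j)=\mathrm E[a_1\cdots a_j\mid\sum_ia_i=2]$. Changing $\omega$ changes this value only in sign. Expanding $L_\pi$ and $L_{\pi'}$ in characters gives

$$\chi(\pi,\pi')=\sum_Sf(|S|)^2.$$

Here $S$ ranges over the nonempty proper unions of cycles of $\pi^{-1}\pi'$, with one representative, of size at most $q/2$, from each complementary pair.

Comparing coefficients in $\sum_j\binom qjf(j)z^j=(1+z)^2(1-z^2)^{q/2-1}$ gives

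$$|f(j)|\le2\prod_{i=1}^{\lceil j/2\rceil}\frac{2i-1}{q-2i+1}.$$

For $j\le q/2$, every factor is at most 1. Suppose there are at most $c=q^{\epsilon/5}$ cycles. A representative made of $l$ cycles then has $|f(|S|)|\le2(2c/q)^{\lceil l/2\rceil}$. Hence

$$\chi(\pi,\pi')\le4\sum_{l\ge1}c^l(2c/q)^{2\lceil l/2\rceil}\le\frac{64c^4}{q^2}\le\frac1{4m}.$$

For a uniform permutation, $\mathrm E\,2^{\#\text{cycles}}=q+1$. So more than $c$ cycles occur with probability at most $(q+1)2^{-c}$. In all cases $|\chi|\le q$, because $L_\pi=O(\sqrt q)$.

**Queries.** Fix a query $g$, with means $\bar g_0$ and $\bar g_\pi$. Let $\mathcal B$ be the set of $\pi$ for which $\bar g_0$ is an invalid answer, and suppose it has measure $\beta>0$. For $\pi\in\mathcal B$,

$$\mathrm{Var}_0(g)\le\bar g_\pi(1-\bar g_\pi)+|\bar g_\pi-\bar g_0|<2m|\bar g_\pi-\bar g_0|^2.$$

Now $\bar g_\pi-\bar g_0=\mathrm E_0[(g-\bar g_0)(L_\pi-1)]$. Average its absolute value over $\mathcal B$ and apply Cauchy-Schwarz to get

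$$\frac1{2m}\le\mathrm E_{\pi,\pi'\in\mathcal B}|\chi(\pi,\pi')|\le\frac1{4m}+\frac{q(q+1)2^{-c}}{\beta}.$$

Thus $\beta\le\mathrm{poly}(n)\,2^{-c}$.

Fix the learner's coins, and answer every query by its mean under $P_0$. Count the accuracy of the final predictor as one more query, whose mean under $P_0$ is $1/2$. By a union bound, all these answers are valid for a $1-o(1)$ fraction of $\pi$. For those $\pi$, the accuracy is $1/2+o(1)$. Averaging over the coins completes the proof. ■

## 7. Discussion

Bradley and Guestrin (2010) found that local entropy scores cannot do for tree CRFs what mutual information does for trees. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, the difficulty extends to every efficient learner and every efficiently evaluable representation. On $\mathcal C_n$, predictors of size $O(n\log n)$ exist, but the best size exponent attainable in polynomial time is 2.

These are worst-case results. They use polynomially large log-potentials and adversarial input distributions, so they are consistent with the success of local scores in practice. They show that a guarantee of compactness needs assumptions beyond tree structure and local inputs.

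Two gaps remain. Our reduction takes quasi-polynomial time, so we have not derived Theorem 2 from $\mathrm{NP}\ne\mathrm{RP}$. Our sample bound is proved for statistical queries, and we have not extended it to all efficient learners.

## References

arXiv:2612.12869. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. Preprint, 2026.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *Allerton*, 2008.

Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

Bradley, J. K. and Guestrin, C. Learning tree conditional random fields. In *ICML*, 2010.

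Buhai, R.-D., Ding, J., and Tiegel, S. Computational-statistical gaps for improper learning in sparse linear regression. In *COLT*, 2024.

Chow, C. K. and Liu, C. N. Approximating discrete probability distributions with dependence trees. *IEEE Trans. on Info. Theory*, 14:462–467, 1968.

Daskalakis, C. and Pan, Q. Sample-optimal and efficient learning of tree Ising models. In *STOC*, 2021.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. In *COLT*, 2015.

Hirahara, S. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

Kalev, I. and Ta-Shma, A. Unbalanced expanders from multiplicity codes. In *RANDOM*, 2022.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

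Kulesza, A. and Pereira, F. Structured learning with approximate inference. In *NIPS*, 2007.

Meshi, O., Eban, E., Elidan, G., and Globerson, A. Learning max-margin tree predictors. In *UAI*, 2013.

Schmidt, M., Murphy, K., Fung, G., and Rosales, R. Structure learning in random fields for heart motion abnormality detection. In *CVPR*, 2008.

Shahaf, D., Chechetka, A., and Guestrin, C. Learning thin junction trees via graph cuts. In *AISTATS*, 2009.

Sutton, C. and McCallum, A. An introduction to conditional random fields. *Foundations and Trends in Machine Learning*, 4(4), 2012.

Zygmund, A. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
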